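\documentclass[12pt,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ew}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\title{Stability of Distributed Stochastic Approximations with Unbounded
Information Delays: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redder, Ramaswamy and Karl extended the Borkar-Meyn Theorem to distributed
stochastic approximations whose information delays are random, unbounded, and
have a finite moment of some order $p>0$. We give a short, self-contained proof
of their theorem. Its probabilistic part consists of two convergent series, one
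for the delays and one for the noise divided by the running maximum of the
iterates. The rest is a single Gronwall estimate, made just before the iterates
first leave a large ball. No moment bound for the iterates and no recursive
inequality for the delay errors is needed. The proof also removes the unit
growth assumption on the delays and admits a wider range of stepsizes.
\end{abstract}

\section{Introduction}

A stochastic approximation (SA) searches for a zero of a function $h$ by taking
small steps along noisy evaluations of $h$ \cite{RM}. In a distributed SA, each
of several agents updates one block of the variable and hears about the other
blocks with a delay \cite{TBA}. The age of the information that an agent uses
is usually random, and on an unreliable network it can be heavy-tailed.

The limit behavior of an SA is governed by the ordinary differential equation
(ODE) $\dot x=h(x)$, provided that the iterates are \emph{stable}, that is,
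almost surely bounded. In the absence of delays, the Borkar-Meyn Theorem (BMT)
\cite{BM} derives stability from the behavior of $h(cx)/c$ for large $c$.
Redder, Ramaswamy and Karl \cite[Theorem~1]{RRK} showed that this criterion
survives unbounded delays that have only a moment of some positive order. The
difficulty is a circularity. To bound the iterates one must bound the noise and
the errors caused by the delays, and both grow with the earlier iterates.

\subsection{Main Contribution}

We give an elementary proof of this distributed BMT (Theorem~\ref{thm:main}).
It rests on three observations.
\begin{enumerate}
\item Whatever an agent reads, however old, is bounded by the running maximum
of the iterates. The noise divided by this maximum therefore has bounded
variance, without any estimate on the iterates.
\item Until the iterates first leave the ball of radius $c$, the drift is of
order $c$. If the accumulated noise is subtracted and the result is divided by
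$c$, we obtain a path whose Lipschitz constant does not depend on $c$. This
bounds the delay errors directly.
\item Two points of that ball are at most $2c$ apart, so the effect of a long
delay is capped. The capped delays, weighted by the stepsize, have a sum with
finite expectation. Nothing else about the delays is needed.
\end{enumerate}
The proof uses no lemma of \cite{RRK}, nor the classical BMT, nor any other
theorem about SAs.

\subsection{Further Results}

The shorter argument needs fewer hypotheses. In \cite{RRK} the delays are
stochastically dominated by one random variable and grow by at most one per
step. We need only a uniform bound on their $p$-th moments. Stepsizes of order
$n^{-1/q}$ are allowed for all $1\le q<1+\min\{p,1\}$, whereas \cite{RRK} takes
$q=1$ for $p\le1$ and $q<\min\{2,p\}$ for $p>1$. No moment of the initial value
is required. We also recover the convergence statement \cite[Corollary~1]{RRK}
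and the variant with a single scaling sequence \cite[Theorem~2]{RRK}; see
Corollary~\ref{cor:conv} and Theorem~\ref{thm:gen}.

\subsection{Related Work}

Borkar \cite{Bor98} analyzed delayed SAs by the ODE method with stability as a
hypothesis, and Bhatnagar \cite{Bha} proved a BMT for bounded delays. The
closest work is \cite{RRK}, which contains the only proof of its theorem that
we know. The subject is also treated in Redder's dissertation \cite{Red}, whose
proofs we have not examined. We keep four ideas from \cite{RRK}: measuring a
delay by the stepsize accumulated during it, using a nondecreasing scale,
seeking the contradiction at a time when that scale grows, and undoing the
scaling of the noise by Kronecker's lemma or Abel's test
\cite[Corollary~3]{RRK}. The scale in \cite{RRK} is updated only at the
endpoints of fixed time segments. It does not dominate the iterates inside a
segment, and much of the analysis there is spent on controlling them.

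Dividing the noise by an adapted sequence that follows the running maximum is
an idea of Tsitsiklis \cite{Tsi}, who used it to prove stability of delayed SAs
under a contraction-type condition in a weighted maximum norm. Running maxima
also serve as scales for SAs with two timescales \cite{LB,MCLZ}. Splitting off
the accumulated noise is a classical device of the ODE method \cite{KC}, and
the comparison of a rescaled path with the limiting ODE over a fixed horizon is
due to \cite{BM}.

Several recent stability proofs concern SAs without delays. Yu, Wan and Sutton
\cite{YWS} adapt the segments and second moment bounds of \cite{BM} to
asynchronous updates with more general noise. Liu, Chen and Zhang \cite{LCZ}
treat Markovian noise by extracting a convergent subsequence of rescaled paths.
Vidyasagar \cite{Vid} gives short proofs by martingale and converse Lyapunov
methods, under different hypotheses on $h$.

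\subsection{Methods}

The tools for Theorem~\ref{thm:main} are the convergence of $L_2$-bounded
martingales, Kronecker's lemma and the usual Gronwall inequality, all recalled
in the Appendix. The following table shows what replaces each stage of the
original proof.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.52\textwidth}|p{0.38\textwidth}}
Stage in \cite{RRK}, with its numbering & In this paper\\ \hline
Pathwise growth of the delays (Lemmas 1--3)
 & One expectation (Lemma~\ref{lem:delay})\\
Reduction by Egorov's theorem, a new Gronwall-type inequality, two $L_2$
bounds, convergence of the noise (Lemmas 4--7)
 & One variance bound (Lemma~\ref{lem:noise})\\
A second error recursion and boundedness of the rescaled trajectory
(Lemma 8, Corollary 4)
 & The definition of the exit time and the triangle inequality
 \eqref{eq:read}\\
Tracking of the scaled ODEs and their comparison with the limiting ODE
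(Lemmas 9 and 10)
 & One comparison, directly with the limiting ODE
 (Lemma~\ref{lem:ode} and \eqref{eq:end})
\end{tabular}
\end{center}

\section{Problem Setup and Main Results}

Write $x=(x^1,\dots,x^D)$ for the blocks of a point of
$\R^d=\R^{d_1}\times\dots\times\R^{d_D}$. We use the \emph{maximum norm} on all
of these spaces. A different norm would only change the constants $L$ and $K$
below. At time $n\ge1$, agent $i$ reads the vector
\[
 y_{n,i}\coloneqq\bigl(x^1_{n-\tau_{i1}(n)},\dots,x^D_{n-\tau_{iD}(n)}\bigr),
\]
where the delays $\tau_{ij}(n)$ are random variables in $\{0,\dots,n\}$, and
performs the update
\begin{equation}\label{eq:iter}
 x^i_{n+1}=x^i_n+a(n)\left[h^i(y_{n,i})+M^i_{n+1}\right],
 \qquad 1\le i\le D.
\end{equation}
The initial values $x_0,x_1$ may be random. The value $x_0$ is read only when a
delay equals $n$, and one may take $x_0=x_1$.

\begin{assumption}\label{asm:lip}
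The drift $h=(h^1,\dots,h^D):\R^d\to\R^d$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{asm:scale}
As $c\to\infty$, the maps $h_c(x)\coloneqq h(cx)/c$ converge pointwise to a map
$h_\infty$, and the origin is a globally asymptotically stable equilibrium of
$\dot x=h_\infty(x)$.
\end{assumption}

\begin{assumption}\label{asm:noise}
There are a constant $K$ and a filtration $(\cF_n)_{n\ge1}$ such that
$x_0,\dots,x_n$ and $M_2,\dots,M_n$ are $\cF_n$-measurable and, for all $i$ and
$n$,
\[
 \Ew{M^i_{n+1}\mid\cF_n}=0,\qquad
 \Ew{\norm{M^i_{n+1}}^2\mid\cF_n}\le K^2\bigl(1+\norm{y_{n,i}}^2\bigr).
\]
\end{assumption}

These are Assumptions II.1--II.3 of \cite{RRK}, where the filtration is the one
generated by the initial value, the noise and the delays.

\subsection{Delay Processes}

\begin{assumption}\label{asm:delay}
For some $p>0$ we have $\sup_n\Ew{\tau_{ij}(n)^p}<\infty$ for all $i,j$.
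\end{assumption}

\begin{assumption}\label{asm:step}
The stepsizes are deterministic, $\sum_n a(n)=\infty$, and
$0<a(n)\le An^{-1/q}$ for constants $A\ge1$ and $1\le q<1+\min\{p,1\}$.
\end{assumption}

Since $q<2$, we have $\sum_n a(n)^2<\infty$.

\begin{remark}\label{rem:compare}
Assumption II.4 of \cite{RRK} asks that the delays be Age of Information
Processes, so that $\tau_{ij}(n+1)\le\tau_{ij}(n)+1$, and that they be
stochastically dominated by a variable $\overline\tau$ with
$\Ew{\overline\tau^p}<\infty$. The domination alone implies our
Assumption~\ref{asm:delay}. Assumption II.5 of \cite{RRK} takes $a(n)$
proportional to $n^{-1/q}$, with $q=1$ if $p\le1$ and $1<q<\min\{2,p\}$ if
$p>1$. Both choices satisfy our Assumption~\ref{asm:step}. Hence the theorem
below contains \cite[Theorem~1]{RRK}.
\end{remark}

Define the ODE clock and the largest delay by
\[
 t(n)\coloneqq\sum_{k=1}^{n-1}a(k),\qquad
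 \tau(n)\coloneqq\max_{i,j}\tau_{ij}(n),
\]
so that $t(0)=t(1)=0$ and $t(n)\to\infty$. The \emph{capped delay} is
\begin{equation}\label{eq:delta}
 \delta_n\coloneqq\min\bigl\{1,\;t(n+1)-t(n-\tau(n))\bigr\}.
\end{equation}
Up to the cap, this is the age on the ODE clock, at the end of step $n$, of the
oldest value read in that step.

\subsection{Main Results}

\begin{theorem}[Distributed Borkar-Meyn Theorem]\label{thm:main}
If Assumptions~\ref{asm:lip}--\ref{asm:step} hold, then the iterates
\eqref{eq:iter} satisfy $\sup_n\norm{x_n}<\infty$ almost surely.
\end{theorem}

\begin{corollary}\label{cor:conv}
Under the same assumptions, $x_n$ almost surely approaches its set of limit
points, and this random set is compact, connected, invariant and internally
chain transitive for $\dot x=h(x)$.
\end{corollary}

The delays enter both proofs only through the next lemma.

\begin{lemma}\label{lem:delay}
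$\sum_n a(n)\delta_n<\infty$ almost surely.
\end{lemma}

\begin{proof}
We claim that
\[
 \delta_n\le 2A\,(1+\tau(n))\,n^{-1/q}.
\]
If $\tau(n)\le n/2$, then $t(n+1)-t(n-\tau(n))$ is a sum of $1+\tau(n)$
stepsizes, each at most $A(n/2)^{-1/q}\le2An^{-1/q}$. If $\tau(n)>n/2$, then
the right-hand side exceeds $1$. This proves the claim.

Let $r\coloneqq\min\{p,1\}$. The variables
$(1+\tau(n))^r\le1+\sum_{i,j}\tau_{ij}(n)^p$ have bounded expectations, and
$\delta_n\le\delta_n^r$ because $\delta_n\le1$. So the claim gives
$\Ew{a(n)\delta_n}=O(n^{-(1+r)/q})$. As $q<1+r$, the series
$\sum_na(n)\delta_n$ has finite expectation.
\end{proof}

\begin{remark}
The proof in \cite{RRK} is built on the property $\delta_n\to0$, which can fail
under our assumptions. For example, let the $\tau(n)$ be independent, equal to
$n-1$ with probability $1/n$ and to $0$ otherwise. Then $\Ew{\tau(n)}\le1$, yet
almost surely a block of $x_1$ is read infinitely often.
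\end{remark}

\subsection{Stability Analysis Outline}

An unbounded sample path leaves the ball of radius $c$ for every large $c$.
Divide the path by $c$ and look at the last $T$ units of ODE time before its
first exit. For large $c$ the noise is negligible on this scale. The window
also lies far in the future, so the delays contribute only a tail of the series
in Lemma~\ref{lem:delay}. The rescaled path thus nearly solves
$\dot x=h_\infty(x)$. For a suitable $T$ this ODE brings it into the ball of
radius $1/2$, just when it is supposed to leave the unit ball.

\section{Stability Analysis}

Define the drift actually used at time $n$ and the running maximum,
\[
 H_n\coloneqq\bigl(h^1(y_{n,1}),\dots,h^D(y_{n,D})\bigr),\qquad
 R_n\coloneqq\max\{1,\norm{x_0},\dots,\norm{x_n}\},
\]
and put $C\coloneqq3+L+\norm{h(0)}$. Every block of $y_{n,i}$ is a block of one
of $x_0,\dots,x_n$. Therefore
\begin{equation}\label{eq:basic}
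 \norm{y_{n,i}}\le R_n,\qquad \norm{H_n}\le\norm{h(0)}+LR_n\le CR_n.
\end{equation}
Let $z:[0,\infty)\to\R^d$ be the continuous path that starts at $z(0)=x_1$ and
has constant velocity $H_n$ on $(t(n),t(n+1))$ for each $n\ge1$. Put
$W_n\coloneqq x_n-z(t(n))$ for $n\ge0$. By \eqref{eq:iter}, this difference is
the accumulated noise:
\begin{equation}\label{eq:W}
 W_{n+1}=\sum_{k=1}^{n}a(k)M_{k+1}.
\end{equation}

\subsection{Convergence of the normalized noise}

\begin{lemma}\label{lem:noise}
The series $\sum_n a(n)M_{n+1}/R_n$ converges almost surely.
\end{lemma}

\begin{proof}
Since $R_n\ge1$ is $\cF_n$-measurable, each scalar coordinate of $M_{n+1}/R_n$
is a martingale difference. Its variance is at most $2K^2$ by
Assumption~\ref{asm:noise} and \eqref{eq:basic}. Each coordinate of the partial
sums is thus a martingale with second moments at most
$2K^2\sum_na(n)^2<\infty$, and so converges almost surely.
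\end{proof}

\subsection{Stability Theorem}

We need two standard facts about the limiting ODE (cf.\
\cite[Chapter~3]{Bor08}), and we include their proofs.

\begin{lemma}\label{lem:ode}
(a) The map $h_\infty$ is $L$-Lipschitz, and
$\eta(c)\coloneqq\sup_{\norm{x}\le1}\norm{h_c(x)-h_\infty(x)}\to0$ as
$c\to\infty$.

(b) Let $\phi_s$ be the flow of $\dot x=h_\infty(x)$. There is a $T>0$ such
that $\norm{\phi_T(x)}\le1/2$ whenever $\norm{x}\le2$.
\end{lemma}

\begin{proof}
(a) Every $h_c$ is $L$-Lipschitz, hence so is $h_\infty$. Pointwise convergence
on a finite $\varepsilon$-net of the unit ball gives
$\limsup_c\eta(c)\le2L\varepsilon$ for every $\varepsilon>0$.

(b) By Lyapunov stability there is a $\gamma>0$ such that solutions with
$\norm{x(0)}<\gamma$ stay in the ball of radius $1/2$. By global attraction,
the open sets $\{x:\norm{\phi_s(x)}<\gamma\}$, $s>0$, cover the closed ball of
radius $2$. Take $T$ to be the largest $s$ in a finite subcover.
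\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample point at which the series of Lemmas~\ref{lem:delay}
and~\ref{lem:noise} converge, and suppose that $R_n\to\infty$. For $c\ge R_1$
define
\[
 N\coloneqq\min\{n:\norm{x_n}>c\},\qquad u\coloneqq z/c .
\]
Then $N$ is finite, $R_{N-1}\le c$, and $N\to\infty$ as $c\to\infty$. By
\eqref{eq:basic}, the path $u$ is $C$-Lipschitz on $[0,t(N)]$.

\emph{Step 1: the noise.} Kronecker's lemma and \eqref{eq:W} give
$W_{n+1}/R_n\to0$. So for every $\varepsilon>0$ there is a $B$, independent of
$c$, such that
$\max_{n\le N}\norm{W_n}\le B+\varepsilon R_{N-1}\le B+\varepsilon c$. Dividing
by $c$, we get
\begin{equation}\label{eq:w}
 w(c)\coloneqq\max_{0\le n\le N}\norm{x_n/c-u(t(n))}\longrightarrow0
 \qquad(c\to\infty).
\end{equation}

\emph{Step 2: the delays.} Let $s_0\coloneqq t(N)-T$, with $T$ from
Lemma~\ref{lem:ode} and $c$ so large that $s_0>0$. Define $n_0$ by
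$t(n_0)\le s_0<t(n_0+1)$, and note that $n_0\to\infty$ as $c\to\infty$.
Consider any $n_0\le n<N$ and $s\in[t(n),t(n+1)]$. For large $c$,
\begin{equation}\label{eq:two}
 \norm{u(s)}\le1+w(c)+C\sup_{k\ge n_0}a(k)\le2 .
\end{equation}
Moreover, for $n-\tau(n)\le m\le n$,
\begin{equation}\label{eq:read}
 \norm{x_m/c-u(s)}\le w(c)+C\delta_n .
\end{equation}
Indeed, if $\delta_n<1$, then $0\le s-t(m)\le\delta_n$, and \eqref{eq:read}
follows from \eqref{eq:w} and the Lipschitz property of $u$. If $\delta_n=1$,
then the left-hand side is at most $1+2\le C$.

Taking \eqref{eq:read} block by block gives
$\norm{y_{n,i}/c-u(s)}\le w(c)+C\delta_n$ for every $i$. On $(t(n),t(n+1))$ the
$i$-th block of $\dot u$ equals $h_c^i(y_{n,i}/c)$, and $\norm{y_{n,i}/c}\le1$.
By Lemma~\ref{lem:ode}(a), on this interval
\[
 \norm{\dot u(s)-h_\infty(u(s))}\le\eta(c)+Lw(c)+LC\delta_n .
\]
The interval has length $a(n)$, so integration yields
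\[
 \rho(c)\coloneqq\int_{s_0}^{t(N)}\norm{\dot u(s)-h_\infty(u(s))}\,ds
 \le T\bigl(\eta(c)+Lw(c)\bigr)+LC\sum_{n\ge n_0}a(n)\delta_n .
\]
The last sum is a tail of a convergent series. Hence $\rho(c)\to0$ as
$c\to\infty$.

\emph{Step 3: the contradiction.} On $[s_0,t(N)]$ the function
$v(s)\coloneqq\norm{u(s)-\phi_{s-s_0}(u(s_0))}$ satisfies
$v(s)\le\rho(c)+L\int_{s_0}^s v$. Gronwall's inequality gives
$v(t(N))\le e^{LT}\rho(c)$. Also $\norm{\phi_T(u(s_0))}\le1/2$, by
\eqref{eq:two} and Lemma~\ref{lem:ode}(b). Therefore
\begin{equation}\label{eq:end}
 1<\frac{\norm{x_N}}{c}\le w(c)+\norm{u(t(N))}
 \le w(c)+e^{LT}\rho(c)+\frac12 .
\end{equation}
The right-hand side tends to $1/2$ as $c\to\infty$, which is impossible. So the
nondecreasing sequence $R_n$ is bounded.
\end{proof}

With stability in hand, convergence follows from the standard limit set
theorem, stated as (B5) in the Appendix.

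\begin{proof}[Proof of Corollary~\ref{cor:conv}]
Fix a sample point at which both series converge and
$R\coloneqq\sup_nR_n<\infty$. By Abel's test and \eqref{eq:W}, the sequence
$W_n$ converges. In particular
\[
 \theta_n\coloneqq\max\{\norm{W_n-W_m}:m\le n,\ t(m)\ge t(n)-1\}
 \longrightarrow0 .
\]
For $n-\tau(n)\le m\le n$ we have $\norm{x_n-x_m}\le\theta_n+CR\delta_n$. If
$\delta_n<1$ this holds because $z$ is $CR$-Lipschitz, and if $\delta_n=1$
because $\norm{x_n-x_m}\le2R$. Hence
$\norm{H_n-h(x_n)}\le L(\theta_n+CR\delta_n)$.

Now write \eqref{eq:iter} as $x_{n+1}=x_n+a(n)[h(x_n)+U_n]$ with
$U_n\coloneqq M_{n+1}+H_n-h(x_n)$. For $S>0$ and any $l>n$ with
$t(l)\le t(n)+S$,
\[
 \Bigl\lVert\sum_{k=n}^{l-1}a(k)U_k\Bigr\rVert
 \le\sup_{k\ge n}\norm{W_k-W_n}+LS\sup_{k\ge n}\theta_k
 +LCR\sum_{k\ge n}a(k)\delta_k .
\]
The right-hand side tends to $0$ as $n\to\infty$, so (B5) applies.
\end{proof}

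\subsection{A generalization to scaling sequences}

As observed in \cite[Theorem~2]{RRK}, the scaling limit has to exist only along
one sequence. Here this needs no new construction.

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{asm:lip} and~\ref{asm:noise} hold, and let
Assumption~\ref{asm:scale} hold with $c$ restricted to some sequence
$c_k\to\infty$. Suppose that the deterministic stepsizes $a(n)>0$ satisfy
$\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$, and that
$\sum_na(n)\delta_n<\infty$ almost surely. Then $\sup_n\norm{x_n}<\infty$
almost surely.
\end{theorem}

\begin{proof}
Assumptions~\ref{asm:delay} and~\ref{asm:step} were used only to obtain the
three stated properties of series. The proofs of Lemma~\ref{lem:ode} and
Theorem~\ref{thm:main} remain valid word for word when $c$ runs through
$(c_k)$.
\end{proof}

Without delays we have $\delta_n\le a(n)$. Theorem~\ref{thm:gen} therefore also
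contains the classical BMT for all stepsizes that are square summable but not
summable.

\appendices
\section{Background}

Theorem~\ref{thm:main} uses (B1)--(B3). Items (B4) and (B5) are used only for
Corollary~\ref{cor:conv}.

\smallskip\noindent
(B1) \emph{Martingale convergence} \cite[Chapter~12]{Wil}. A real martingale
$X_n$ with $\sup_n\Ew{X_n^2}<\infty$ converges almost surely.

\smallskip\noindent
(B2) \emph{Kronecker's lemma} \cite[Chapter~12]{Wil}. If $b_n>0$ is
nondecreasing, $b_n\to\infty$ and $\sum_n\xi_n/b_n$ converges, then
$b_n^{-1}\sum_{k\le n}\xi_k\to0$.

\smallskip\noindent
(B3) \emph{Gronwall's inequality} \cite[Appendix~B]{Bor08}. Let $\rho,L\ge0$.
If $v\ge0$ is continuous and $v(s)\le\rho+L\int_{s_0}^sv$ on $[s_0,s_0+T]$,
then $v(s_0+T)\le\rho e^{LT}$.

\smallskip\noindent
(B4) \emph{Abel's test.} If $\sum_n\xi_n$ converges and $b_n$ is monotone and
bounded, then $\sum_nb_n\xi_n$ converges.

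\smallskip\noindent
(B5) \emph{Limit set theorem}
\cite[Propositions~4.1 and~5.3, Theorem~5.7]{Ben}. Let $h$ be Lipschitz,
$0<a(n)\to0$ and $\sum_na(n)=\infty$. Let $x_{n+1}=x_n+a(n)[h(x_n)+U_n]$ be a
bounded sequence such that, for every $S>0$,
\[
 \lim_{n\to\infty}\ \sup\Bigl\{\Bigl\lVert\sum_{k=n}^{l-1}a(k)U_k\Bigr\rVert:
 l>n,\ t(l)\le t(n)+S\Bigr\}=0 .
\]
Then the limit points of $x_n$ form a compact, connected, invariant and
internally chain transitive set of $\dot x=h(x)$, and the distance from $x_n$
to this set tends to zero.

\end{document}
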